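# A SHORT PROOF OF A CONVERGENCE THEOREM FOR ABSTRACT CONTINUOUS DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a coercive function on a Banach space, bounded from below and Lipschitzian on bounded sets. Aizicovici, Reich and Zaslavski proved that sufficiently accurate approximate trajectories of a regular descent field, starting in a given ball, remain in a fixed ball and spend a uniformly bounded time at points which are not $\epsilon$-critical. We give a short, self-contained proof. Truncating $f$ from above removes the continuation argument, and both conclusions follow from one integration. We also prove the accompanying results on bounded trajectories with vanishing errors, without coercivity, and their versions under a Palais-Smale condition.

*2020 Mathematics Subject Classification.* 37L99, 47J35, 49J52, 49M99.

*Key words and phrases.* Approximate trajectory, descent method, Lipschitzian function, regular vector field, truncation.

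## 1. Introduction

Throughout, $(X,\|\cdot\|)$ is a Banach space and $f:X\to\mathbb{R}$ has a finite infimum $\inf(f)$ and is Lipschitzian on every bounded set. We call $f$ *coercive* if $f(z)\to\infty$ as $\|z\|\to\infty$. Clarke's directional derivative and the associated rate of steepest descent are

$$f^0(z,v)=\limsup_{h\to0^+,\ y\to z}\frac{f(y+hv)-f(y)}{h},\qquad \Xi(z)=\inf_{\|v\|=1}f^0(z,v). \tag{1.1}$$

For $\epsilon>0$ put

$$D_\epsilon=\{z\in X:\Xi(z)<-\epsilon\}.$$

The points outside $D_\epsilon$ are called *$\epsilon$-critical*. We write $\chi_A$ for the indicator function of a set $A$ and $\mu$ for Lebesgue measure.

A vector field $V:X\to X$ is called *regular* if, for every bounded set $U\subset X$ and every $\epsilon>0$, there is $\delta>0$ such that

$$f^0(z,V(z))\le-\delta\chi_{D_\epsilon}(z)\quad\text{for all }z\in U. \tag{1.2}$$

The definition in [2] asks that $f^0(z,V(z))\le0$ everywhere and that, for each natural number $n$, this quantity have a negative upper bound on $\{z\in D_{1/n}:\|z\|\le n\}$. Taking $n$ large shows that this is equivalent to (1.2). In [2] the field is also required to be bounded on bounded sets, which we shall not need.

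Reich and Zaslavski [8] showed, under an additional hypothesis on $\Xi$, that the non-regular fields form a $\sigma$-porous subset of several natural spaces of descent fields. Aizicovici, Reich and Zaslavski then studied the equation $x'=V(x)$ for regular $V$, treating exact solutions in [1] and approximate solutions in [2]. For perturbation results with convex $f$, see their later papers [3, 4]. The main theorem of [2] is its Theorem 3.1, from which its five other convergence theorems are deduced. The aim of this note is to simplify its proof.

The difficulty is a circularity. To estimate the effect of the error $x'-V(x)$ on $f(x(t))$, one needs a Lipschitz constant for $f$, and hence a bound on the trajectory. That bound, in turn, comes from the estimate for $f(x(t))$. The proof in [2], which is the only one known to us, first establishes the estimate on a short interval. It then takes a maximal interval, extends it to reach a contradiction, and integrates a third time to measure the time spent in $D_\epsilon$. Each integration uses a chain rule from [1] and the subadditivity of $f^0(z,\cdot)$. In related finite-dimensional work, Bolte, Le, Moulines and Pauwels [5, Lemma 4] also confine perturbed trajectories to a sublevel set by contradiction, using level-crossing times.

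We avoid the circularity by differentiating $\min\{f(x(t)),M\}$ for a suitable level $M$. Below that level, a Lipschitz constant is known in advance. At that level, the truncated function is at its maximum, so its derivative vanishes wherever it exists. Thus one differential inequality holds on the whole time interval before anything is known about the location of the trajectory. No exit time, maximal interval or argument by contradiction is needed, and neither is any calculus of generalized derivatives.

The two devices we use are classical, and only their application to this theorem is offered as new. Proposition 2.1 is the standard estimate for a Lipschitzian Lyapunov function along a perturbed equation; see Yoshizawa [9]. That a truncated function has zero derivative almost everywhere on the set where it is cut off is familiar from Stampacchia's truncation method; see [7]. We prove what we need of both.

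Section 2 gives the pointwise estimate. Section 3 contains the proof of the main theorem and of the two results on infinite trajectories. Section 4 treats the Palais-Smale case.

## 2. An auxiliary inequality

A function $x\in W^{1,1}(0,T;X)$ is an indefinite Bochner integral, so it is absolutely continuous and differentiable almost everywhere. Its range is bounded, and therefore $f\circ x$ is absolutely continuous too.

The sets of times considered below are measurable because $D_\epsilon$ is open (compare [6, Proposition 2.1.1]). Indeed, if $z\in D_\epsilon$, there are a unit vector $v$ and numbers $c<-\epsilon$ and $r>0$ such that the quotient in (1.1) is at most $c$ whenever $\|y-z\|<r$ and $0<h<r$. Then $\Xi(y)\le f^0(y,v)\le c$ for all such $y$.

**Proposition 2.1.** *Let $f$ have Lipschitz constant $L$ on an open set $U$, let $V:X\to X$, and let $x\in W^{1,1}(0,T;X)$. Then, for almost every $t$ with $x(t)\in U$,*

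$$(f\circ x)'(t)\le f^0\big(x(t),V(x(t))\big)+L\|x'(t)-V(x(t))\|. \tag{2.1}$$

*Proof.* Take $t\in(0,T)$ such that both derivatives exist and $z=x(t)\in U$, and put $v=V(z)$. For small $h>0$, the points $x(t+h)$ and $z+hv$ lie in $U$, so

$$\frac{f(x(t+h))-f(z)}{h}\le\frac{f(z+hv)-f(z)}{h}+L\Big\|\frac{x(t+h)-z}{h}-v\Big\|.$$

Take the upper limit as $h\to0^+$. □

## 3. The three convergence theorems

The following statement contains [2, Theorem 3.1], where the conclusion is asserted for $T\ge N_0$ and for some error bound $\gamma>0$ depending on $T$. Here $\gamma=1/(LT)$.

**Theorem 3.1.** *Let $f$ be coercive, let $V$ be regular, and let $K_0,\epsilon>0$. There are numbers $\tilde K,L>0$, depending only on $f$ and $K_0$, and a number $N_0>0$, with the following property. If $T>0$ and $x\in W^{1,1}(0,T;X)$ satisfies*

$$\|x(0)\|\le K_0,\qquad \|x'(t)-V(x(t))\|\le\frac1{LT}\quad\text{for a.e. }t\in[0,T], \tag{3.1}$$

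*then*

$$\|x(t)\|\le\tilde K\quad\text{for all }t\in[0,T] \tag{3.2}$$

*and*

$$\mu\{t\in[0,T]:\Xi(x(t))<-\epsilon\}\le N_0. \tag{3.3}$$

*Proof.* Put

$$M=2+\sup_{\|z\|\le K_0}f(z),\qquad U=\{z\in X:f(z)<M\}.$$

The set $U$ is open and, by coercivity, lies in a ball $\{z:\|z\|\le\tilde K\}$. Let $L>0$ be a Lipschitz constant for $f$ on $U$, take $\delta$ from (1.2), and put $N_0=(M-\inf(f))/\delta$.

Given $x$ satisfying (3.1), define

$$\varphi(t)=\min\{f(x(t)),M\},\qquad E=\{t\in[0,T]:x(t)\in U\cap D_\epsilon\}.$$

The function $\varphi$ is absolutely continuous, and

$$\varphi'(t)\le\frac1T-\delta\chi_E(t)\quad\text{for a.e. }t\in(0,T). \tag{3.4}$$

Indeed, if $x(t)\in U$, then $\varphi=f\circ x$ near $t$, and (3.4) follows from (2.1), (1.2) and (3.1). If $x(t)\notin U$, then $t\notin E$ and $\varphi$ attains its maximum at $t$, so $\varphi'(t)=0$ whenever it exists.

Since $\varphi(0)\le M-2$, integration of (3.4) gives

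$$\varphi(s)+\delta\mu(E\cap[0,s])\le M-1\quad\text{for all }s\in[0,T]. \tag{3.5}$$

In particular $\varphi(s)<M$, that is, $x(s)\in U$, for every $s$. This proves (3.2) and shows that $E$ is the set in (3.3). As $\varphi(T)\ge\inf(f)$, the case $s=T$ of (3.5) proves (3.3). □

The next two statements contain [2, Theorems 3.2 and 3.3]. The trajectory is now bounded by hypothesis, so neither truncation nor the coercivity assumed in [2] is needed.

**Theorem 3.2.** *Let $V$ be regular and let $\gamma:[0,\infty)\to[0,\infty)$ tend to $0$ at infinity. Suppose that $x\in W^{1,1}_{\rm loc}([0,\infty);X)$ is bounded and that*

$$\|x'(t)-V(x(t))\|\le\gamma(t)\quad\text{for a.e. }t\ge0.$$

*Then for every $\epsilon>0$ there is $N_\epsilon>0$ with the following property. For every $\Delta>0$ there is $t_\Delta>0$ such that*

$$\mu\{t\in[s,s+\Delta]:\Xi(x(t))<-\epsilon\}\le N_\epsilon\quad\text{for all }s\ge t_\Delta.$$

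*Proof.* Let $U$ be an open ball containing the range of $x$. Let $L>0$ be a Lipschitz constant for $f$ on $U$, take $\delta$ from (1.2), and put $C=\sup_U f-\inf(f)$. If $\gamma\le\eta$ on $[s,\infty)$, then integrating (2.1) over $[s,s+\Delta]$ and using (1.2) gives

$$\mu\{t\in[s,s+\Delta]:\Xi(x(t))<-\epsilon\}\le\frac{C+L\eta\Delta}{\delta}. \tag{3.6}$$

Put $N_\epsilon=(C+1)/\delta$ and choose $t_\Delta>0$ so that $\gamma\le1/(L\Delta)$ on $[t_\Delta,\infty)$. □

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, for every $\epsilon>0$,*

$$\lim_{T\to\infty}\frac1T\,\mu\{t\in[0,T]:\Xi(x(t))<-\epsilon\}=0.$$

*Proof.* Given $\eta>0$, choose $s$ so that $\gamma\le\eta$ on $[s,\infty)$. By (3.6) with $\Delta=T$, the measure in question is at most $s+(C+L\eta T)/\delta$. The upper limit of the quotient is therefore at most $L\eta/\delta$, and $\eta$ is arbitrary. □

## 4. Convergence under the Palais-Smale condition

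Following [2], we say that $f$ satisfies the *(P-S) condition* if a sequence $\{z_n\}\subset X$ has a norm convergent subsequence whenever $\{f(z_n)\}$ is bounded and $\limsup_{n\to\infty}\Xi(z_n)\ge0$. Put

$$\mathrm{Cr}(f)=\{z\in X:\Xi(z)\ge0\},$$

and let $d(z,A)$ be the distance from $z$ to $A$, with $d(z,\emptyset)=\infty$.

The next fact comes from [1] and is quoted in [2, Proposition 4.5]. We include the usual compactness argument for completeness.

**Proposition 4.1.** *Let $f$ satisfy the (P-S) condition and let $r,\epsilon>0$. There is $\eta>0$ such that $\Xi(z)<-\eta$ whenever $\|z\|\le r$ and $d(z,\mathrm{Cr}(f))>\epsilon$.*

*Proof.* Otherwise there are points $z_n$ with $\|z_n\|\le r$, $d(z_n,\mathrm{Cr}(f))>\epsilon$ and $\Xi(z_n)\ge-1/n$. The values $f(z_n)$ are bounded, so a subsequence of $\{z_n\}$ converges to some $z$. For each $m$, the closed set $X\setminus D_{1/m}$ contains all $z_n$ with $n\ge m$, and hence contains $z$. Thus $z\in\mathrm{Cr}(f)$. This forces $\|z_n-z\|>\epsilon$ for all $n$, a contradiction. □

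The last theorem contains [2, Theorems 4.6–4.8], and the deduction is the one used there. The (P-S) condition is absent from the printed statement of [2, Theorem 4.8] but is used in its proof, and we assume it.

**Theorem 4.2.** *Let $f$ satisfy the (P-S) condition. Then each of Theorems 3.1, 3.2 and 3.3, under its own hypotheses, remains true when the inequality $\Xi(x(t))<-\epsilon$ in its conclusion is replaced by $d(x(t),\mathrm{Cr}(f))>\epsilon$.*

*Proof.* In each case the trajectories lie in a ball $\{z:\|z\|\le r\}$ that does not depend on $\epsilon$. In Theorem 3.1 this is because $\tilde K$ and $L$ depend only on $f$ and $K_0$, and in the other two theorems it is assumed. With $\eta$ given by Proposition 4.1,

$$\{t:d(x(t),\mathrm{Cr}(f))>\epsilon\}\subset\{t:\Xi(x(t))<-\eta\}.$$

Apply the corresponding theorem of Section 3 with $\eta$ in place of $\epsilon$. □
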